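\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Convergence Proof for Large-batch Optimization\\ with Momentum-free AGVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Gradient Variance Modulator (AGVM) of Xue et al.\ stabilizes large-batch training by giving each network module its own learning-rate multiplier. Its convergence theorem gives the rate $O(1/\sqrt T)$ with SGD under bounded variance, and $O(\ln T/\sqrt T)$ with AdamW under bounded stochastic gradients. We give a short, self-contained proof in the original setting: a smooth non-convex objective bounded below, no momentum or weight decay, parameters tuned to the horizon $T$, and bounded multipliers that are at least one and are fixed before each batch is drawn. The main difficulty is the correlation between the numerator and the denominator of the AdamW step. We resolve it by multiplying two linear inequalities. The resulting error term is a variance, which is the quantity that AGVM balances. We also recover the explicit bounds of Xue et al.\ under their hypotheses, after correcting one dimension factor that we show to be wrong as printed.
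\end{abstract}

\section{Introduction}

Detectors and segmenters consist of several modules, whose gradient noise can differ widely at large batch sizes. Xue et al.~\cite{xue} proposed AGVM to remove this imbalance by rescaling the step of each module. Their main theoretical result is that, without momentum and weight decay, this rescaling preserves the usual non-convex rates of SGD and AdamW.

Their proof first bounds the multipliers through a chain of estimates on expected cosines. For AdamW, it then imports two lemmas of D\'efossez et al.~\cite{defossez}. The harder one says that the normalized gradient is nearly a descent direction. It is proved by expanding a difference of reciprocal square roots, splitting the error in two, and applying a separately weighted Young inequality to each part.

We show that the cosine estimates can be dropped and that the descent lemma can be replaced by a simple observation. \emph{The mean gradient is bounded by the positive part of the step, and the error caused by the random denominator is bounded by the negative part.} The product of the means of these two parts is at most a quarter of the variance.

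Our \textbf{contributions} are as follows. \textbf{Firstly}, we turn this observation into a descent inequality with a three-line proof and a sharp constant. \textbf{Secondly}, we derive both rates, and the linear speedup of SGD, without invoking any outside result. We assume smoothness, a lower bound on the loss, unbiased gradients (of bounded variance for SGD, bounded for AdamW), and multipliers in a fixed interval $[1,\sqrt{\alpha_u}]$ that are determined by the past. The gradient growth condition and the equal module sizes of \cite{xue} are not needed for the rates. \textbf{Thirdly}, we deduce the explicit bounds of \cite{xue} under the hypotheses made there, with one factor $h$ corrected to $d/h$. An example shows that a correction is necessary.

\section{Preliminary and Notation}

The parameters $w\in\mathbb R^d$ are split into $h$ modules $w^{(i)}\in\mathbb R^{d_i}$, and $\nabla_i f$ is the gradient of the loss $f$ in module $i$. Training starts at a fixed $w_1$, and $g_t$ is the mini-batch gradient at $w_t$. We write $\E_t$ for expectation given the history before batch $t$ is drawn, and $\Var_t(z)=\E_t\|z-\E_t z\|^2$. The quantity to be bounded is
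\[
\mathcal E_T=\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2 .
\]

\textbf{Modulated Updates.} We study the updates analyzed in \cite[Appendix A.4]{xue}. They have a constant learning rate $\eta>0$, no momentum and no weight decay. With multipliers $\mu_t^{(i)}$, AGVM+SGD is
\begin{equation}\label{eq:sgd}
w_{t+1}^{(i)}=w_t^{(i)}-\eta\,\mu_t^{(i)}g_t^{(i)} .
\end{equation}
For AGVM+AdamW, fix $\epsilon>0$ and $0<\beta_2<1$, and put $v_0=0$ and $c_t=(1+\beta_2+\dots+\beta_2^{t-1})^{1/2}$. With all operations taken coordinatewise,
\begin{equation}\label{eq:adam}
v_t=\beta_2v_{t-1}+g_t^2,\qquad r_t=\frac{g_t}{\sqrt{\epsilon+v_t}},\qquad
w_{t+1}^{(i)}=w_t^{(i)}-\eta\,c_t\,\mu_t^{(i)}r_t^{(i)} .
\end{equation}

\textbf{Variance Ratios.} Module $1$, the backbone, has multiplier $1$. In the analysis of \cite{xue}, $(\mu_t^{(i)})^2=\phi_t^{(1)}/\phi_t^{(i)}$, where $1-\phi_t^{(i)}$ is the expected cosine between two half-batch gradients of module $i$. For AdamW, following \cite{qin}, that analysis evaluates the expected cosine as $\|\E_t r_t^{(i)}\|^2/\E_t\|r_t^{(i)}\|^2$. In other words, it works with
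\begin{equation}\label{eq:mu}
\mu_t^{(i)}=\sqrt{\frac{\phi_t^{(1)}}{\phi_t^{(i)}}},\qquad
\phi_t^{(i)}=\frac{\Var_t(r_t^{(i)})}{\E_t\|r_t^{(i)}\|^2}\in(0,1].
\end{equation}
Our rates do not depend on Eq.~\eqref{eq:mu}. We use it only to improve one constant.

\section{Our Approach}

\textbf{Descent from Two Linear Inequalities.} In one coordinate, the AdamW step is $r=g/s$, and the denominator $s$ depends on $g$. Hence $\E r$ and $\E g$ can have opposite signs \cite{reddi}. However, a single bounded gradient can move $s$ only a bounded distance, and this is all we need.

\begin{lemma}\label{lem}
Let $u,G>0$ be constants. Let $g=sr$, where the real random variables $s,r$ satisfy $0\le s\le u\le s+G$ and $\E r^2<\infty$. Then
\[
\E g\cdot\E r\ \ge\ \frac{(\E g)^2}{u}-\frac G4\Var(r).
\]
\end{lemma}

\begin{proof}
Changing the signs of $g$ and $r$ if necessary, assume $\E g\ge0$. With $r_\pm=\max(\pm r,0)$, we have
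\[
g\le u\,r_+\qquad\text{and}\qquad g-ur=(u-s)(-r)\le G\,r_- .
\]
Taking expectations and multiplying gives $\E g\,(\E g-u\,\E r)\le \E g\cdot G\,\E r_-\le uG\,\E r_+\,\E r_-$. Divide by $u$ and use $4\,\E r_+\,\E r_-=(\E|r|)^2-(\E r)^2\le\Var(r)$.
\end{proof}

The constant $1/4$ cannot be lowered, even for denominators of the AdamW form. Let $g$ equal $G$ or $-\delta$ with equal probability, and take $s=\sqrt{\delta^4+g^2}$ and $u=\sqrt{\delta^4+G^2}$. As $\delta\downarrow0$, we get $\E r\to0$, $\Var(r)\to1$ and $(\E g)^2/u\to G/4$.

\textbf{Discussion on the Multipliers.} A multiplier amplifies the error term in Lemma~\ref{lem} as well as the descent term. We therefore need a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
\mu_t^{(i)}\Var_t(r_t^{(i)})\le\kappa\,\E_t\|r_t^{(i)}\|^2\qquad\text{for all }i,t.
\end{equation}
Any upper bound on the multipliers will do. For the multipliers of Eq.~\eqref{eq:mu} we can take $\kappa=1$, because $\mu_t^{(i)}\phi_t^{(i)}=(\phi_t^{(1)}\phi_t^{(i)})^{1/2}\le1$. Thus AGVM lengthens a step only where the error is correspondingly small. The derivation in \cite{xue} omits the multiplier from its error term without comment, and this cancellation justifies the outcome.

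\textbf{Discussion on Convergence Rate.} It remains to insert Lemma~\ref{lem} into the smoothness inequality and to sum over $t$, which we do in Appendix~\ref{app:proof}. Suppose that the loss is smooth and bounded below, the gradients are unbiased, and the multipliers lie in $[1,\sqrt{\alpha_u}]$ and are determined by the past. Take $\eta=1/\sqrt T$. Then $\mathcal E_T=O(1/\sqrt T)$ for Eq.~\eqref{eq:sgd} under bounded variance (Theorem~\ref{thm:sgd}). Likewise, $\mathcal E_T=O(\ln T/\sqrt T)$ for Eq.~\eqref{eq:adam} under bounded gradients with $\beta_2=1-1/T$ (Theorem~\ref{thm:adam}).

\textbf{Comparisons with Existing Works.} Table~\ref{tab} lists the nearest descent estimates. Each compares $s$ with a quantity $u$ determined by the past, an idea due to Ward et al.~\cite{ward}. We take $u$ to be the largest possible value of $s$, as do Hong and Lin~\cite{hong,hongadam}, whose argument is the closest to ours. The earlier proofs estimate $1/s-1/u$ and then give up part of the descent term to absorb the error. Lemma~\ref{lem} needs neither step and has no weights to choose. It also yields a variance in place of a second moment, which makes the cancellation above possible.

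\begin{table}[h]
\centering\small
\caption{\textbf{Descent estimates in one coordinate.} The second row transcribes Lemmas 5.4--5.5 of \cite{hong}, stated there for AdaGrad, to bounded gradients and expectations.}
\label{tab}
\begin{tabular}{llp{4.6cm}l}
\toprule
Proof & $u$ & Treatment of the error & Lower bound on $\E g\,\E r$\\
\midrule
\cite{defossez}, used in \cite{xue} & $\sqrt{\E s^2}$ & Reciprocal estimate, two error terms, two Young inequalities & $\frac12(\E g)^2/u-2G\,\E r^2$\\[2pt]
\cite{hong} & $\max s$ & Reciprocal estimate, one Young inequality & $\frac34(\E g)^2/u-G\,\E r^2$\\[2pt]
Lemma~\ref{lem} & $\max s$ & Product of two linear bounds & $(\E g)^2/u-\frac14G\Var(r)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Large-batch Optimization.} LARS~\cite{lars} and LAMB~\cite{lamb} rescale each layer by a ratio of norms. Qin et al.~\cite{qin} measure gradient noise by the cosine between two half-batch gradients and use it to adapt the batch size. AGVM~\cite{xue} applies this measurement module by module to set learning rates.

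\textbf{Convergence of Stochastic Optimizers.} Our treatment of SGD is the standard argument of Ghadimi and Lan~\cite{ghadimi} with multipliers inserted. The logarithmic bound on the sum of squared AdamW steps is also known \cite{ward,defossez}, and we include its one-line proof. Another short route compares the denominator with its lagged value, as in Zaheer et al.~\cite{zaheer}. Its constants are polynomial in $1/\epsilon$, so it does not give the bound of \cite{xue}, which is logarithmic in $1/\epsilon$. Other analyses work under different hypotheses. Wang et al.~\cite{wang} treat AdaGrad under affine noise with an auxiliary potential. Dereich and Jentzen~\cite{dereich} obtain RMSProp bounds uniform in $\epsilon$ under a Polyak--\L ojasiewicz inequality and non-degenerate noise. We are not aware of an earlier appearance of Lemma~\ref{lem}.

\section{Conclusion}

The convergence theorem for momentum-free AGVM follows from smoothness, a telescoping sum, and one inequality between the positive and negative parts of a step. That inequality also explains why variance-based multipliers do not inflate the bias term in the AdamW bound.

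\textbf{Limitation.} Like the original theorem, our results exclude momentum and weight decay. They also require multipliers that are determined before the current batch is drawn, whereas the implemented algorithm periodically refreshes them from the current batch. We claim nothing about that variant.

\appendix
\section{Appendix}

\subsection{Proof of Convergence Rate}\label{app:proof}

\textbf{Assumptions.} The following are used for both optimizers.
\begin{itemize}
\item[(A1)] The loss $f$ is differentiable, $f\ge f_{\inf}$, and there are $L_1,\dots,L_h>0$ such that, for all $x,y$,
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\sum_{i=1}^h\frac{L_i}2\|y^{(i)}-x^{(i)}\|^2 .
\]
\item[(A2)] $\E_t g_t=\nabla f(w_t)$.
\item[(A3)] Each $\mu_t^{(i)}$ is determined by the history before batch $t$, and $1\le\mu_t^{(i)}\le\sqrt{\alpha_u}$.
\end{itemize}
The inequality in (A1) follows, by integrating along the segment from $x$ to $y$, from the condition
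\begin{equation}\label{eq:lip}
\|\nabla_if(x)-\nabla_if(y)\|\le L_i\|x^{(i)}-y^{(i)}\|
\end{equation}
assumed in \cite{xue}. It also holds for every $f$ with a Lipschitz gradient. We write $\Delta=f(w_1)-f_{\inf}$, $L_{\max}=\max_iL_i$ and $\|L\|_1=\sum_iL_i$.

\subsubsection{Convergence of AGVM+SGD}

Let $A>0$ and $B\ge0$ be constants such that, for all $i$ and $t\le T$,
\begin{equation}\label{eq:AB}
(\mu_t^{(i)})^2\,\E_t\|g_t^{(i)}\|^2\le A\,\E_t\|g_t^{(i)}\|^2+B .
\end{equation}
By (A3), the choice $(A,B)=(\alpha_u,0)$ is always valid.

\begin{theorem}\label{thm:sgd}
Assume (A1)--(A3) and $\Var_t(g_t^{(i)})\le\sigma_i^2$. If $A,B$ satisfy Eq.~\eqref{eq:AB} and $\eta\le1/(AL_{\max})$, then the iterates of Eq.~\eqref{eq:sgd} satisfy
\[
\mathcal E_T\le\frac{2\Delta}{\eta T}+\eta\sum_{i=1}^hL_i\,(A\sigma_i^2+B).
\]
In particular, $\eta=1/\sqrt T$ with $T\ge\alpha_u^2L_{\max}^2$ gives $\mathcal E_T=O(1/\sqrt T)$.
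\end{theorem}

\begin{proof}
We have $\mu_t^{(i)}\ge1$ and $\E_t\|g_t^{(i)}\|^2\le\|\nabla_if(w_t)\|^2+\sigma_i^2$. Hence (A1), (A2) and Eq.~\eqref{eq:AB} give
\[
\E_tf(w_{t+1})\le f(w_t)-\eta\Big(1-\frac{\eta AL_{\max}}2\Big)\|\nabla f(w_t)\|^2+\frac{\eta^2}2\sum_iL_i(A\sigma_i^2+B).
\]
The factor $1-\eta AL_{\max}/2$ is at least $1/2$. Take expectations, sum over $t$, and divide by $\eta T/2$.
\end{proof}

\subsubsection{Convergence of AGVM+AdamW}

Put
\[
\Lambda=\frac1T\ln\Big(1+\frac{G^2}{(1-\beta_2)\epsilon}\Big)-\ln\beta_2 .
\]

\begin{theorem}\label{thm:adam}
Assume (A1)--(A3) and $\|g_t\|_\infty\le G-\sqrt\epsilon$. For every $\eta>0$, the iterates of Eq.~\eqref{eq:adam} satisfy
\begin{equation}\label{eq:main}
\frac{\mathcal E_T}{G}\le\frac{\Delta}{\eta T}+\frac{\kappa\,Gd\,\Lambda}{4\sqrt{1-\beta_2}}+\frac{\eta\,\alpha_u\Lambda}{2(1-\beta_2)}\sum_{i=1}^hd_iL_i .
\end{equation}
Here $\kappa=\sqrt{\alpha_u}$ in general, and $\kappa=1$ if the multipliers are given by Eq.~\eqref{eq:mu}. In particular, $\eta=1/\sqrt T$ and $\beta_2=1-1/T$ with $T\ge2$ give $\mathcal E_T=O(\ln T/\sqrt T)$.
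\end{theorem}

\begin{proof}
Let $R=G-\sqrt\epsilon$. For a coordinate $j$, put
\[
s=\sqrt{\epsilon+\beta_2v_{t-1,j}+g_{t,j}^2},\qquad u=\sqrt{\epsilon+\beta_2v_{t-1,j}+R^2}.
\]
Then $u$ is determined by the past, $s\le u\le s+G$, and $u^2\le\epsilon+R^2c_t^2\le G^2c_t^2$. Apply Lemma~\ref{lem} conditionally on the past, and sum over the coordinates of module $i$:
\[
\big\langle\nabla_if(w_t),\E_tr_t^{(i)}\big\rangle\ge\frac{\|\nabla_if(w_t)\|^2}{Gc_t}-\frac G4\Var_t(r_t^{(i)}).
\]
Multiply by $\eta c_t\mu_t^{(i)}$ and insert the result into (A1). Using $\mu_t^{(i)}\ge1$, Eq.~\eqref{eq:kappa} and $c_t^2\le1/(1-\beta_2)$, we obtain
\begin{equation}\label{eq:step}
\E_tf(w_{t+1})\le f(w_t)-\frac\eta G\|\nabla f(w_t)\|^2+\sum_i\bigg(\frac{\eta\kappa G}{4\sqrt{1-\beta_2}}+\frac{\eta^2L_i(\mu_t^{(i)})^2}{2(1-\beta_2)}\bigg)\E_t\|r_t^{(i)}\|^2 .
\end{equation}
The squared steps are bounded by a telescoping sum:
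\[
r_{t,j}^2\le-\ln(1-r_{t,j}^2)=\ln\frac{\epsilon+v_{t,j}}{\epsilon+\beta_2v_{t-1,j}}\le\ln\frac{\epsilon+v_{t,j}}{\epsilon+v_{t-1,j}}-\ln\beta_2 .
\]
Since $v_{T,j}\le G^2/(1-\beta_2)$, this gives $\sum_{t\le T}\|r_t^{(i)}\|^2\le d_iT\Lambda$. Now use $(\mu_t^{(i)})^2\le\alpha_u$ in Eq.~\eqref{eq:step}, take expectations, sum over $t$, and divide by $\eta T$. This proves Eq.~\eqref{eq:main}.

For $\beta_2=1-1/T$ we have $T\Lambda\le\ln(1+G^2T/\epsilon)+2$. With $\eta=1/\sqrt T$, it follows that
\[
\mathcal E_T\le\frac G{\sqrt T}\bigg[\Delta+\Big(\frac{\kappa Gd}4+\frac{\alpha_u}2\sum_id_iL_i\Big)\Big(\ln\Big(1+\frac{G^2T}\epsilon\Big)+2\Big)\bigg].\qedhere
\]
\end{proof}

\subsubsection{Linear Speedup Property of AGVM}

Averaging $M$ conditionally independent mini-batch gradients replaces $\sigma_i^2$ by $\sigma_i^2/M$. Suppose that (A3) holds for the enlarged batch and that $T\ge M\alpha_u^2L_{\max}^2$. Theorem~\ref{thm:sgd} with $\eta=\sqrt{M/T}$ then gives, for AGVM+SGD,
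\[
\mathcal E_T\le\frac{2\Delta+\alpha_u\sum_iL_i\sigma_i^2}{\sqrt{MT}} .
\]

\subsection{Recovering the Published Bounds}

The proof of the rates is complete. This subsection checks that the explicit bounds of \cite{xue} follow as well. Besides the assumptions of Theorems~\ref{thm:sgd} and~\ref{thm:adam} and Eq.~\eqref{eq:lip}, that paper assumes $d_i=d/h$ for AdamW. It also assumes that the stochastic gradient $g$ at a point $w$ satisfies
\begin{equation}\label{eq:K}
\E\|g^{(i)}\|^2\le K\|\nabla_1f(w)\|^2 .
\end{equation}

\textbf{SGD.} The constant $\alpha_0$ of \cite{xue} is chosen so that $\alpha_u\le1+\alpha_0+\sigma_1^2/\|\nabla_1f(w_t)\|^2$ for $t\le T$. Multiplying by $\E_t\|g_t^{(i)}\|^2$ and using Eq.~\eqref{eq:K} gives Eq.~\eqref{eq:AB} with $(A,B)=(1+\alpha_0,K\sigma_1^2)$. (If $\nabla_1f(w_t)=0$, then $g_t=0$ and Eq.~\eqref{eq:AB} is trivial.) With these constants, Theorem~\ref{thm:sgd} is exactly the published bound, with the same range of $\eta$.

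\textbf{AdamW.} The published bound is
\begin{equation}\label{eq:pub}
\frac{\mathcal E_T}{2G}\le\frac\Delta{\eta T}+\frac{2Gd\,\Lambda}{\sqrt{1-\beta_2}}+\min\{C_1,C_2\},\qquad
C_1=\frac{\eta\|L\|_1dG^2K}{2\epsilon h(1-\beta_2)^2},\quad
C_2=\frac{\eta\,\alpha_u(d/h)\|L\|_1\Lambda}{2(1-\beta_2)},
\end{equation}
except that $C_2$ is printed with $h$ in place of $d/h$.

The last term of Eq.~\eqref{eq:main} equals $C_2$. Halving Eq.~\eqref{eq:main} therefore gives the bound with $C_2$ whenever $\kappa\le16$, and in particular for the multipliers of Eq.~\eqref{eq:mu}. For $C_1$, suppose that
\begin{equation}\label{eq:cap}
(\mu_t^{(i)})^2\|\nabla_1f(w_t)\|^2\le\frac{d_1G^2}{1-\beta_2},
\end{equation}
which is the estimate used at this point in \cite{xue}. Since $\|\nabla_1f(w_t)\|^2\le d_1G^2$, it holds automatically when $\alpha_u(1-\beta_2)\le1$. From $\|r_t^{(i)}\|^2\le\|g_t^{(i)}\|^2/\epsilon$ and Eqs.~\eqref{eq:K} and~\eqref{eq:cap} we get
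\[
(\mu_t^{(i)})^2\,\E_t\|r_t^{(i)}\|^2\le\frac{d_1G^2K}{\epsilon(1-\beta_2)} .
\]
Using this for the $\eta^2$ term of Eq.~\eqref{eq:step} replaces the last term of Eq.~\eqref{eq:main} by $C_1$.

When Eqs.~\eqref{eq:lip} and~\eqref{eq:K} are imposed at all points, as they are written in \cite{xue}, neither side condition is needed. Indeed, Eq.~\eqref{eq:lip} makes $\nabla_if$ a function of $w^{(i)}$ alone, and Eq.~\eqref{eq:K} gives $\|\nabla_if\|^2\le K\|\nabla_1f\|^2$. Moreover $\inf\|\nabla_1f\|=0$, since otherwise gradient steps would lower $f$ by a fixed amount forever. Varying $w^{(1)}$ alone shows that $\nabla_if\equiv0$ for $i\ge2$. We may thus apply the preceding paragraph to module $1$ by itself. Its multiplier is $1$, so $\kappa=1$ and Eq.~\eqref{eq:cap} holds, and Eq.~\eqref{eq:pub} follows. This degeneracy is our reason for proving Theorems~\ref{thm:sgd} and~\ref{thm:adam} under the weaker assumptions (A1)--(A3), which allow interacting modules.

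\textbf{The Printed Dimension Factor.} With $h$ in place of $d/h$, Eq.~\eqref{eq:pub} is false. Take $h=1$, $d=10$, exact gradients, and $f(x)=\sum_jH(x_j)$, where $H(0)=0$ and $H'$ is the identity clipped to $[-1,1]$. Then $L_1=K=\alpha_u=1$. Let $\epsilon=1/4$, $G=3/2$, $\eta=4$, $\beta_2=0.999$ and $w_1=(2,\dots,2)$.

As long as all coordinates have absolute value at least $1$, each moves by $4c_t/\sqrt{c_t^2+1/4}=4-\delta_t$, where $1/2>\delta_1>\delta_2>\dots>0$. By induction,
\[
w_{t+1,j}=2(-1)^t+\sum_{k=1}^t(-1)^{k-1}\delta_k ,
\]
because the alternating sum stays in $[0,1/2]$. Hence $\mathcal E_T=10$ for all $T$, and the left side of Eq.~\eqref{eq:pub} is $10/3$. As $T\to\infty$, we have $\Lambda\to-\ln0.999$, so the limit of the printed right side is at most
\[
\Big(\frac{30}{\sqrt{0.001}}+2000\Big)(-\ln0.999)<3 .
\]
The correction does not affect the rate in $T$.

\end{document}
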